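\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hI}{\hat I}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}

\title{When Is Maximum-Entropy Mutual Information Monotone?\\ A Classification of Copula Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MIND estimator of Kom Samo (2021) replaces each copula entropy in a mutual information by the largest entropy compatible with finitely many expected statistics. We ask for which statistics the resulting population quantity $\hI$ is monotone, meaning that an additional explanatory variable never lowers it. For nested, permutation-symmetric statistics with an exponential moment, we prove that three properties are equivalent: (i) $\hI$ is monotone; (ii) $\hI$ never exceeds the true mutual information when the output is scalar; (iii) the statistics are the group invariants of a collection of independent histograms and Gaussian scores. No smoothness and no bound on the order of interactions is assumed. It follows that the Gaussian copula estimator is the only nonzero monotone MIND with continuously differentiable statistics, and that plain quantization is the only nonzero MIND that is a lower bound for vector outputs. For polynomial statistics of every degree $m\ge2$ the failure is unbounded: $\hI$ can be arbitrarily large while the true mutual information is arbitrarily small, and can fall back to nearly zero when variables are added.
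\end{abstract}

\section{Introduction}
Mutual information is routinely used to compare sets of explanatory variables. Such comparisons rest on the inequality $I(y;x)\le I(y;x,z)$, which is equivalent to the strong subadditivity of entropy. If an approximation violates this inequality at the population level, then more data will not repair the comparison.

\citet{komsamo} proposed to estimate mutual information as a signed sum of three maximum copula entropies, each constrained by the expectations of finitely many statistics. The estimator, called MIND, is non-negative and invariant to the marginals. The statistics suggested are polynomials, those of degree two (Spearman correlations) in particular, and one application compares the performance achievable with nested sets of variables. That paper does not discuss whether the estimate increases along nested sets.

Two choices of statistics are easily seen to be monotone. Indicators of the cells of a grid give the mutual information of the quantized variables. Products of normal scores give the Gaussian copula estimator \citep{ince,singh}. In both cases the marginals of a maximum-entropy distribution are again maximum-entropy distributions. \emph{Is there any other monotone choice?} We show that the only others are obtained from these two by taking independent products and imposing a symmetry. We also show that polynomial statistics are not even approximately monotone, whatever their degree.

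Maximum-entropy copulas are $I$-projections \citep{csiszar}. They were studied as minimum information copulas by \citet{meeuwissen} and \citet{bedford}, and generalized by \citet{sei}, whose framework contains Gaussian and log-linear models as examples. Lower bounds on mutual information under moment constraints appear in \citet{globerson} and \citet{foster}. \citet{song} tested variational estimators empirically against the data processing inequality, and \citet{xu} studied a model-restricted information that violates it by design. The closest structural results we know concern marginals of exponential families: collapsibility of graphical models \citep{frydenberg}, projections of natural exponential families \citep{barlev}, and projectivity with a fixed natural parameter \citep{shalizi}. In our problem the hypothesis is an information inequality, the statistics themselves are the unknown, and parameters may change arbitrarily under marginalization. To our knowledge, no characterization was available even for pairwise statistics.

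The proofs borrow three ideas. Conditionally independent copies are the device of \citet{zhang}. The symmetry group is recovered from its invariants by an argument going back to \citet{krasner}; see \citet{schrijver} for a tensor version. One of our counterexamples was suggested by the discreteness of optimal reproductions of bounded sources in rate-distortion theory \citep{rose}.

Section~\ref{s:back} fixes notation, Section~\ref{s:main} states the classification, and Section~\ref{s:poly} treats polynomial statistics. Section~\ref{s:app} draws consequences for the choice of an estimator. Proofs are in the appendix.

\section{Background}\label{s:back}
Coordinates $u_s\in(0,1)$ are indexed by finite sets $S$, and we identify a set of indices with the corresponding random vector. The symbol $\E$ denotes expectation under independent uniform coordinates, and $\E_C$ denotes conditional expectation given $u_C$ under that law. Norms and orthogonality refer to the same law. Expectation under another law $Q$ is written $\E^Q$.

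Let $K(Q)=-h(Q)$ be the Kullback--Leibler divergence of $Q$ from the uniform law. All laws considered have $K(Q)<\infty$. A \emph{copula} is a law with uniform one-dimensional marginals. We will often use the Gibbs inequality
\begin{equation}\label{e:gibbs}
K(Q)\ \ge\ \E^Q\varphi-\log\E e^{\varphi}\ \ge\ \E^Q\varphi-\E e^\varphi+1 .
\end{equation}

\begin{definition}
A \textbf{system of statistics} assigns to every finite $S$ a finite-dimensional space $V_S$ of measurable functions of $u_S$, containing the constants, such that:
\begin{itemize}
\item[(S1)] $V_C\subset V_S$ whenever $C\subset S$;
\item[(S2)] every bijection $S\to S'$ carries $V_S$ onto $V_{S'}$;
\item[(S3)] every $f\in V_S$ satisfies $\E e^{t|f|}<\infty$ for some $t>0$.
\end{itemize}
\end{definition}
Condition (S1) corresponds to property (P4) of \citet{komsamo}. Condition (S2) says that the order of the variables is irrelevant, and it excludes statistics tailored to a known graph. The dimension of $V_S$ may grow with $|S|$ at any rate.

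Given a copula $P$ with marginals $P_S$, call $Q$ a \emph{competitor} on $S$ if it is a copula and $\E^Qf=\E^Pf$ for all $f\in V_S$. The population value of MIND is
\[
\hI(Y;X)=D_{X\cup Y}-D_X-D_Y,\qquad D_S=\inf\{K(Q): Q\text{ is a competitor on }S\}.
\]
The relaxation \emph{A-MIND} drops the requirement that competitors be copulas. Unless it is named, we mean MIND. In both versions $D_{\{s\}}=0$.

\begin{definition}
The estimator is \textbf{monotone} if $\hI(Y;X)\le\hI(Y;X\cup Z)$ for all disjoint $X,Y,Z$ and all copulas.
\end{definition}

Let $U_S$ be the space of sums of univariate $L^2$ functions. The orthogonal projection onto it is $\Pi g=\sum_{s\in S}\E_{\{s\}}g-(|S|-1)\E g$, which is bounded on every $L^p$, $1\le p\le\infty$. MIND depends on $V_S$ only through the closed subspace
\[
W_S=V_S+U_S .
\]
Two systems are \textbf{equivalent} if they have the same spaces $W_S$.

Finally, recall the decomposition of \citet{hoeffding}: $g=\sum_{T\subset S}g_T$, where $g_T=\sum_{C\subset T}(-1)^{|T\setminus C|}\E_Cg$ depends only on $u_T$ and integrates to zero in each of these variables.

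\section{Monotone Mutual Information Estimation}\label{s:main}
\subsection{Motivation and Roadmap}
Write $\delta_S=K(P_S)-D_S\ge0$ for the dependence that the statistics miss. For a single coordinate $y$,
\begin{equation}\label{e:err}
\hI(y;X)-I(y;X)=\delta_X-\delta_{X\cup\{y\}} .
\end{equation}
\citet{komsamo} observes that errors of this kind can cancel. They can also produce an overestimate: the statistics involving $y$ may expose dependence \emph{within} $X$, which is then counted as information about $y$. That dependence can be exposed only once, so conditionally independent copies of $y$ must eventually receive less credit than the first. This gives our first step.

\begin{lemma}\label{l:copy}
If MIND is monotone, then $\hI(y;X)\le I(y;X)$ for every copula and every single coordinate $y\notin X$.
\end{lemma}

By \eqref{e:err}, this lower bound means that $\delta_C\le\delta_S$ for $C\subset S$, so marginals of maximum-entropy copulas have maximum entropy. We use this fact near independence, in a form that needs no regularity theory for the maximizer.

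Let $f\in W_S$ be orthogonal to $U_S$. There is a unique formal power series
\begin{equation}\label{e:q}
q=\exp\Big(tf+\sum_{n\ge2}t^na_n\Big)=1+\sum_{n\ge1}t^nq_n,\qquad a_n\in U_S,\quad \Pi q_n=0 .
\end{equation}
Indeed, $q_n$ equals $a_n$ plus a polynomial in $f,a_2,\dots,a_{n-1}$, so the condition $\Pi q_n=0$ determines $a_n$. All coefficients have finite moments of every order. Call the system \textbf{formally closed for} $C\subset S$ if, for every such $f$, all coefficients of the formal series $\log\E_Cq$ lie in $W_C$.

\begin{lemma}\label{l:formal}
Let $C\subset S$. If $\delta_C\le2\delta_S$ for all copulas on $S$ with bounded density, then the system is formally closed for $C\subset S$.
\end{lemma}

The remaining step is algebraic: we determine all systems that are formally closed for every pair.

\subsection{Gaussian--Histogram Systems}
Let $\ell_i:(0,1)\to A_i$, $1\le i\le J$, be measurable maps into disjoint finite alphabets of at least two letters each, and let $\gamma$ be a measurable map into a Euclidean space. We allow $J=0$ and $\dim\gamma=0$. For $u$ uniform, assume that $\ell_1(u),\dots,\ell_J(u),\gamma(u)$ are independent, that $\gamma(u)$ is standard normal, and that each letter $a$ has probability $w(a)>0$.

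Let $G$ be a group of permutations of $\bigsqcup_iA_i$ that preserve $w$ and map alphabets onto alphabets. It acts coordinatewise on $\cX_S=\bigsqcup_iA_i^S$. Let $\Gamma$ be a closed group of orthogonal matrices of size $\dim\gamma$.

\begin{definition}
The associated \textbf{Gaussian--histogram system} has $V_S$ spanned by the constants and the functions
\begin{align*}
&\textstyle\sum_{i=1}^JF\big((\ell_i(u_s))_{s\in S}\big), &&F:\cX_S\to\R\text{ invariant under }G,\\
&\gamma(u_s)^TM\gamma(u_{s'}), &&s\ne s'\text{ in }S,\ M\text{ commuting with }\Gamma .
\end{align*}
\end{definition}
A \emph{plain histogram} is the case $J=1$, $\dim\gamma=0$, $G=\{\mathrm{id}\}$. The Gaussian copula estimator is the case $J=0$, $\gamma=\Phi^{-1}$, where $\Phi$ is the standard normal cdf. An example with a nontrivial group consists of all products of an even number of the signs $\operatorname{sign}(u_s-\frac12)$.

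\begin{lemma}\label{l:struct}
A system that is formally closed for all $C\subset S$ is equivalent to a Gaussian--histogram system.
\end{lemma}

\subsection{The Classification}
For a Gaussian--histogram system and a copula $P$ on $S$, the laws of $(\ell_i(u_s))_{s\in S}$, $1\le i\le J$, together form a measure $\nu$ on $\cX_S$. Let $\bar P_i$ be the restriction to $A_i^S$ of its $G$-average $\bar\nu$; this is a probability law. Let $\Sigma$ be the covariance matrix of $(\gamma(u_s))_{s\in S}$, and let $\bar\Sigma$ be its average under the simultaneous action of $\Gamma$ on all coordinates.

\begin{theorem}\label{t:main}
For a system of statistics, the following are equivalent.
\begin{itemize}
\item[(i)] MIND is monotone.
\item[(ii)] $\hI(y;X)\le I(y;X)$ for every copula and every single coordinate $y\notin X$.
\item[(iii)] The system is equivalent to a Gaussian--histogram system.
\end{itemize}
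In that case, with subscripts indicating the law under which an information is computed,
\begin{equation}\label{e:formula}
\hI(Y;X)=\sum_{i=1}^JI_{\bar P_i}(Y;X)+I_{\mathcal N(0,\bar\Sigma)}(Y;X).
\end{equation}
\end{theorem}
The three lemmas and the theorem are proved in Appendices~\ref{a:copy}--\ref{a:main}. Relaxing the marginal constraints does not avoid the obstruction, as Appendix~\ref{a:relax} shows.

\begin{proposition}\label{p:relax}
Suppose that the statistics are bounded and that $\E_{\{s\}}V_S\subset V_{\{s\}}$ for $s\in S$. If A-MIND is monotone, then the system is equivalent to a Gaussian--histogram system.
\end{proposition}

\section{Polynomial Statistics}\label{s:poly}
Let $\hI_{m,k}$ denote A-MIND with the polynomials of total degree at most $m$ and the first $k$ powers of each coordinate as statistics. Let $\hI_{m,\infty}$ denote MIND with the polynomials of total degree at most $m$.

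\subsection{The Smallest Failure}
\begin{proposition}\label{p:four}
For every system, MIND is monotone on copulas of three variables. For every $m\ge2$, monotonicity of $\hI_{m,\infty}$ fails on a copula of four variables.
\end{proposition}
The proof is in Appendix~\ref{a:four}.

\subsection{The Size of the Failure}
The violations found near independence are small. One might therefore hope that $\hI_{m,k}$ is monotone up to a constant, or is bounded by some function of the true information. Neither holds.

\begin{theorem}\label{t:poly}
Let $m\ge2$, $1\le k\le\infty$ and $\varepsilon,L>0$. There is a copula with bounded density, for a scalar $y$ and vectors $x,z$, such that
\[
I(y;x,z)\le\varepsilon,\qquad \hI_{m,k}(y;x,z)\le\varepsilon,\qquad \hI_{m,k}(y;x)\ge L .
\]
More precisely:
\begin{itemize}
\item[(a)] For $m\in\{2,3\}$ there is $c=c(\varepsilon)>0$ such that, for all large $d$, one can take $z$ scalar, $x$ of dimension $2d$, a positive polynomial density, and $L=cd$.
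\item[(b)] For $m\ge4$ one can take $x$ of dimension two.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{a:poly}. The copula in (a) is a two-factor model. The cheapest way to reproduce the correlations within $x$ uses nearly binary factors. Weak correlations with $y$ rule these out, at a fixed cost in entropy for every coordinate of $x$, and MIND attributes the whole cost to $y$. The constant $c$ that we obtain is small, and we have not optimized it.

Theorem~\ref{t:poly} fixes the degree and varies the copula, so it is compatible with consistency as $m\to\infty$ for a fixed copula. It shows that at any fixed degree the achievable-performance score $1-e^{-2\hI}$ used by \citet{komsamo} can be close to one when $1-e^{-2I}$ is close to zero.

\section{Applications}\label{s:app}
\subsection{The Gaussian Copula Is the Only Smooth Choice}
\begin{corollary}\label{c:smooth}
Suppose that MIND is monotone and not identically zero. Then the functions in $V_{\{1,2\}}$ cannot all be bounded and continuous on $(0,1)^2$. If they are all continuously differentiable there, then
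\[
\hI(Y;X)=\frac12\log\frac{\det R_X\det R_Y}{\det R_{X\cup Y}},
\]
where $R$ is the correlation matrix of the normal scores $\Phi^{-1}(u_s)$.
\end{corollary}
The first statement covers trigonometric, continuous spline and bounded neural-network features. The second gives a reason to use normal scores, even though the Gaussian copula does not have maximum entropy for its Spearman correlations.

\subsection{Quantization Is the Only Lower Bound for Vector Outputs}
\begin{corollary}\label{c:vector}
Suppose that MIND is not identically zero. Then $\hI(Y;X)\le I(Y;X)$ for all copulas and all disjoint $X,Y$ if and only if the system is equivalent to a plain histogram.
\end{corollary}
Both corollaries are proved in Appendix~\ref{a:cor}.

\section{Conclusion}
Non-negativity of MIND follows from nested statistics alone. Monotonicity is far more restrictive: it is equivalent to being a lower bound for scalar outputs, and it leaves only histograms, Gaussian scores and their symmetrized products. With polynomial statistics of any fixed degree, both the overestimate and the loss from adding variables can be arbitrarily large. These are properties of the population value, so they persist however accurately the expected statistics are estimated.

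\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{l:copy}}\label{a:copy}
Let $y_1,\dots,y_N$ be conditionally independent copies of $y$ given $X$. Their joint law with $X$ is a copula of divergence $K(P_X)+NI(y;X)$. Monotonicity and (S2) give
\begin{equation}\label{e:copy}
N\hI(y;X)\le\sum_{j=1}^N\hI(y_j;X,y_1,\dots,y_{j-1})=D_{X,y_1,\dots,y_N}-D_X\le\delta_X+NI(y;X).
\end{equation}
Divide by $N$ and let $N\to\infty$. \qed

\subsection{Proof of Lemma~\ref{l:formal}}\label{a:formal}
Since $f=v-\Pi v$ for some $v\in V_S$, the inequalities of Jensen and H\"older show that $f$ has an exponential moment. Fix $N\ge2$ and let $t\downarrow0$.

\textbf{An approximate maximizer.} For $g$ with all moments finite, put $g^{(t)}=g\mathbf 1\{|g|\le t^{-1/2}\}$. For each $p<\infty$, $\|g-g^{(t)}\|_p$ tends to zero faster than any power of $t$. Define
\[
p_t=1+\sum_{n=1}^Nt^n(\mathrm{Id}-\Pi)q_n^{(t)},\qquad \varphi_t=tf+\sum_{n=2}^Nt^n\Pi a_n^{(t)}\in W_S .
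\]
For small $t$, $p_t$ is a copula density with values in $[\frac12,\frac32]$, and $|\varphi_t|\le t|f|+1$. In every $L^p$ with $p<\infty$, $p_t$ and $\varphi_t$ agree up to $O(t^{N+1})$ with the order-$N$ truncations of $q$ and $\log q$. The order-$N$ Taylor remainders of $e^{\varphi_t}$ and $\log p_t$ are bounded by constant multiples of $|\varphi_t|^{N+1}e^{|\varphi_t|}$ and $|p_t-1|^{N+1}$. H\"older's inequality therefore gives
\[
\|e^{\varphi_t}-p_t\|_2+\|\log p_t-\varphi_t\|_2=O(t^{N+1}).
\]
Every competitor for $p_t$ gives $\varphi_t$ the expectation $\E[p_t\varphi_t]$. By \eqref{e:gibbs}, the copula $p_t$ thus satisfies
\[
\delta_S\le\E\big[p_t(\log p_t-\varphi_t)-p_t+e^{\varphi_t}\big]\le\E\big[(p_t-e^{\varphi_t})(\log p_t-\varphi_t)\big]=O(t^{2N+2}).
\]
By hypothesis, $\delta_C=O(t^{2N+2})$ as well.

\textbf{Testing the marginal.} Let $r_t=\E_Cp_t\in[\frac12,\frac32]$. Let $g$ be a function of $u_C$, orthogonal to $W_C$, with $|g|\le1$. For $|\lambda|\le\frac14$, the density $r_t+\lambda g$ is a competitor on $C$. Since $(x\log x)''\le4$ for $x\ge\frac14$,
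\[
\delta_C\ge K(r_t)-K(r_t+\lambda g)\ge-\lambda\,\E[g\log r_t]-2\lambda^2 .
\]
Taking $\lambda=\pm t^{N+1}$ gives $\E[g\log r_t]=O(t^{N+1})$. If $\log\E_Cq=\sum_nt^nL_n$, then $\log r_t=\sum_{n\le N}t^nL_n+O(t^{N+1})$ in $L^2$, as above. Hence $\E[gL_n]=0$ for $n\le N$.

Bounded functions are dense in $U_C^\perp$, as one sees by applying $\mathrm{Id}-\Pi$. A dense subspace meets a closed subspace of finite codimension densely, so bounded functions are also dense in $W_C^\perp$. Thus $L_n\in W_C$ for $n\le N$, and $N$ was arbitrary. \qed

\subsection{Proof of Lemma~\ref{l:struct}}\label{a:struct}
\textbf{Step 1: contractions.} The first two coefficients of $\log\E_Cq$ are $\E_Cf$ and $\frac12\operatorname{Var}(f\mid u_C)+\E_Ca_2$. The first shows that $\E_CW_S\subset W_C$. Therefore
\[
W_S=U_S\oplus\bigoplus_{T\subset S,\ |T|\ge2}H_T,
\]
where $H_T$ consists of the elements of $W_T$ that integrate to zero in each variable of $T$. The space $H_T$ is finite-dimensional and stable under permutations. We write $H_r$ when $|T|=r$.

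Polarizing the second coefficient shows that
\begin{equation}\label{e:contr}
\int fg\,du_B\in W_{(T\cup T')\setminus B}\qquad\text{for }f\in H_T,\ g\in H_{T'},\ \emptyset\ne B\subset T\cap T'.
\end{equation}
When $B=T\cap T'$ we call this integral a \emph{contraction}. It integrates to zero in each remaining variable, so it belongs to $H_r$ if $r\ge2$ variables remain.

\textbf{Step 2: a finite-dimensional space of scores.} A finite-dimensional algebra of compact operators that is closed under adjoints contains the orthogonal projection onto the sum of its ranges, and this projection has finite rank. Indeed, if $(M_j)$ is a basis, then $\sum_jM_jM_j^*$ is compact, self-adjoint and satisfies a polynomial equation. It therefore has finite rank, and the projection onto its range is a polynomial in it without constant term.

By Step 1, $H_2$ is such an algebra of integral operators on $L^2(0,1)$. Let $\cE$ be the sum of its ranges, and let $\pi\in H_2$ be the kernel of the projection onto $\cE$. The elements of $\cE$ have mean zero. Each is the image under $\pi$ of a bounded function, so each has an exponential moment.

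View $f\in H_r$ as an operator $F$ from functions of $r-1$ of its variables to functions of the remaining one. Then $FF^*\in H_2$, so the range of $F$ lies in $\cE$. As this holds for each variable, $H_r\subset\cE^{\otimes r}$.

Put $\xi(u)=\pi(u,\cdot)\in\cE$, so that $e(u)=\langle e,\xi(u)\rangle$ for $e\in\cE$. The random vector $\xi$ has mean zero and identity covariance. We identify a multilinear form $f$ on $\cE$ with the function $f(\xi(u_1),\dots,\xi(u_r))$, and bilinear forms with operators.

\textbf{Step 3: cumulants.} Let $\kappa_r$ be the $r$-th cumulant tensor of $\xi$. We claim that $\kappa_r\in H_r$ for $r\ge2$. In \eqref{e:q}, take $f=\langle\xi(u_0),\sigma\rangle$ with $\sigma=\sum_{j=1}^r\xi(u_j)$, and take $C=\{1,\dots,r\}$. Up to univariate terms,
\begin{equation}\label{e:cum}
\log\E_Cq=\log\int\exp\big(t\langle\xi(u_0),\sigma\rangle+a(u_0)\big)\,du_0,\qquad a=O(t^2).
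\end{equation}
The coefficient of $t^r$ is $\kappa_r(\sigma,\dots,\sigma)/r!$ plus a polynomial in $\sigma$ of degree less than $r$. Its Hoeffding component on all of $C$ is $\kappa_r(\xi(u_1),\dots,\xi(u_r))$, since every other term omits a variable. This proves the claim.

\textbf{Step 4: the algebra of slices.} A \emph{slice} of a tensor is obtained by fixing all but two arguments. Let $\cA\subset\operatorname{End}(\cE)$ be the span of the slices of all elements of all $H_r$ with $r\ge3$. It is closed under transposition. By contraction in one variable, it is also closed under multiplication on either side by $\cA$ and by $H_2$. Let $\cE_0$ be the sum of its ranges, let $\pi_0\in\cA$ be the projection onto $\cE_0$, and let $\cS$ be the space of symmetric elements of $\cA$.

We claim that
\begin{equation}\label{e:affine}
\langle\xi,M\xi\rangle-\tr M\in\cE\qquad(M\in\cA).
\end{equation}
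Let $f\in H_r$, $r\ge3$, depend on $u_0,\dots,u_{r-1}$. Apply \eqref{e:contr} to $f$ and $\pi(u_0,u_1)$ with $B=\{0\}$. This shows that $f(\xi(u_1),\xi(u_1),\xi(u_2),\dots,\xi(u_{r-1}))$ lies in $W_{\{1,\dots,r-1\}}$. After subtracting its average over $u_1$, we get an element of $H_{r-1}\subset\cE^{\otimes(r-1)}$. Integrating against elements of $\cE$ in $u_2,\dots,u_{r-1}$ gives \eqref{e:affine} for the slices of $f$.

\textbf{Step 5: $\cA$ is a sum of full matrix algebras.} Consider
\[
\tau(a,b,c,d)=\big\langle\kappa_3(a,b,\cdot),\kappa_3(c,d,\cdot)\big\rangle-\kappa_4(a,b,c,d).
\]
By Steps 1 and 3, $\tau\in H_4$. Pairing $(a,b)$ with $(c,d)$ makes $\tau$ a self-adjoint operator on symmetric matrices, with range in $\cS$. For symmetric $M$ and $N$,
\[
\kappa_4(M,N)=\operatorname{Cov}\big(\langle\xi,M\xi\rangle,\langle\xi,N\xi\rangle\big)-2\tr(MN).
\]
The first term of $\tau(M,N)$ is the inner product of the projections of $\langle\xi,M\xi\rangle$ and $\langle\xi,N\xi\rangle$ onto $\cE$. If $M\in\cS$, it equals their covariance by \eqref{e:affine}, so $\tau(M,N)=2\tr(MN)$. Hence $\tau$ is twice the orthogonal projection onto $\cS$. For an orthonormal basis $(M_j)$ of $\cS$, this reads
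\begin{equation}\label{e:tau}
\tau(a,b,c,d)=2\sum_j\langle a,M_jb\rangle\langle c,M_jd\rangle .
\end{equation}

Now slice $\tau$ across the two pairs by setting $b=d=e\in\cE_0$. We find that $\sum_j(M_je)(M_je)^T\in\cA$. The range of this operator is $\cS e$, which contains $\pi_0e=e$. Let $\Lambda$ be a skew-symmetric operator on $\cE_0$ that commutes with $\cA$. It preserves this range, so $\Lambda e=Me$ for some $M\in\cS$. Since $M\Lambda$ is skew-symmetric, $|\Lambda e|^2=\langle e,M\Lambda e\rangle=0$. Thus $\Lambda=0$.

The commutant of $\cA$ on $\cE_0$ is closed under transposition, so it consists of symmetric operators only. It is therefore commutative, and is spanned by the projections $\pi_1,\dots,\pi_J$ of an orthogonal decomposition $\cE_0=\cE_1\oplus\dots\oplus\cE_J$. By the double commutant theorem, a unital algebra of real matrices that is closed under transposition equals its double commutant. Hence
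\[
\cA=\bigoplus_{i=1}^J\operatorname{End}(\cE_i),\qquad\text{and so}\qquad H_r\subset\bigoplus_{i=1}^J\cE_i^{\otimes r}\quad(r\ge3).
\]

\textbf{Step 6: labels and Gaussian scores.} Let $\cE_\gamma$ be the orthogonal complement of $\cE_0$ in $\cE$. Apply the last inclusion to the tensors $\kappa_r$. All mixed cumulants between the components of $\xi$ in $\cE_1,\dots,\cE_J,\cE_\gamma$ vanish, and so do all cumulants of order at least three on $\cE_\gamma$. As $\xi$ has an exponential moment, the components are independent, and the component $\gamma$ in $\cE_\gamma$ is standard normal.

For $e,e'\in\cE_i$, \eqref{e:affine} gives $ee'\in\R\oplus\cE$, and independence then gives $ee'\in\R\oplus\cE_i$. So $\R\oplus\cE_i$ is a finite-dimensional unital algebra of random variables. Each of its elements satisfies a polynomial equation and hence takes finitely many values. The algebra therefore consists of all functions of a finite-valued label $\ell_i:(0,1)\to A_i$. Let $w$ denote the letter probabilities.

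\textbf{Step 7: the group $\Gamma$.} From now on $i$ ranges over $1,\dots,J$. Put $\Theta_{12|34}=\sum_i\pi_i(u_1,u_2)\pi_i(u_3,u_4)$. Equation \eqref{e:tau} now says that $\tau=\Theta_{13|24}+\Theta_{14|23}$. Permuting the variables and solving three linear equations gives $\Theta_{12|34}\in H_4$. Contracting with $\pi(u_3,u_4)$ gives $\sum_in_i\pi_i\in H_2$, where $n_i=\dim\cE_i$. Taking polynomials in this operator, we see that $\pi_0$ and $\sum_i\pi_i/n_i$ belong to $H_2$.

For $M\in H_2$, both $M\pi_0$ and $\pi_0M$ lie in $\cA$, so both equal $\pi_0M\pi_0$. Hence $H_2=(H_2\cap\cA)\oplus\cB$, where $\cB$ is a unital algebra on $\cE_\gamma$ that is closed under transposition. Let $\Gamma$ be the group of orthogonal elements of the commutant of $\cB$. It spans that commutant: a symmetric element is a combination of the identity and of spectral reflections, and a skew element $\Lambda$ is the derivative of $e^{t\Lambda}$ at zero. So $\cB$ is exactly the commutant of $\Gamma$.

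\textbf{Step 8: an algebra of functions of the labels.} Consider families $f=(f_i)_i$ with $f_i\in\cE_i^{\otimes r}$, $r\ge0$, and put $(f\boxtimes g)_i=f_i\otimes g_i$. Call $f$ \emph{admissible} if $\sum_if_i\otimes\pi_i\in H_{r+2}$.

For $r\ge2$, admissibility is equivalent to $\sum_if_i\in H_r$. In one direction, contract $\sum_if_i$ with $\Theta_{12|34}$ in one variable. In the other, contract the last two variables with $\pi$, which gives $\sum_in_if_i$, and then contract one variable with $\sum_i\pi_i/n_i$. In particular $(\pi_i)_i$ and $\kappa_3$ are admissible. So is the constant family $1$, because $\pi_0\in H_2$.

Admissible families are closed under linear combinations and permutations of arguments. They are closed under $\boxtimes$, by contracting one variable of each of the two auxiliary factors $\pi_i$. They are closed under the trace over two arguments, by contracting these with $\pi$.

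Let $\cF_r$ be the space of functions on $\cX_r=\bigsqcup_iA_i^r$ all of whose Hoeffding components, computed within each alphabet, are admissible. These spaces are closed under permuting variables, adding a dummy variable, and averaging over a variable. They are also closed under pointwise products. Indeed,
\[
e(u)e'(u)=\langle e,e'\rangle+\kappa_3(e,e',\xi(u))\qquad(e,e'\in\cE_i).
\]
Applying this identity in each shared variable expresses the Hoeffding components of a product of admissible $f$ and $g$ as traces of $f\boxtimes g\boxtimes\kappa_3\boxtimes\dots\boxtimes\kappa_3$.

Write $a\sim b$ if no function in $\cF_r$ separates the tuples $a,b\in\cX_r$. A unital algebra of functions on a finite set contains every function that is constant on its classes, and this applies to $\cF_r$. The space $\cF_2$ contains $1+\pi_i(a,b)=\mathbf 1\{a=b\}/w(a)$, and hence contains $\mathbf 1\{a=b\}$. Averaging over $b$ gives $w\in\cF_1$.

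\textbf{Step 9: the group $G$.} Let $G$ be the group of permutations of $\bigsqcup_iA_i$ that map alphabets onto alphabets and fix every function in every $\cF_r$. It preserves $w$. We show that the classes of $\sim$ are the orbits of $G$.

Suppose that $a\sim b$, with $a\in A_i^r$ and $b\in A_j^r$. For each $a'\in A_i$ there is $b'\in A_j$ with $(a,a')\sim(b,b')$. To see this, average the indicator of the class of $(a,a')$ over its last variable. The result lies in $\cF_r$ and is positive at $a$, so it is positive at $b$.

Extend $a$ in this way until it lists every letter of $A_i$. Since equality and $w$ are among our functions, the extended tuples define a weight-preserving injection $\sigma:A_i\to A_j$ with $\sigma a=b$. It is onto, because both alphabets have total weight one. Extending further by any tuple $c$ over $A_i$ forces the corresponding extension of $b$ to be $\sigma c$, so $c\sim\sigma c$. The permutation equal to $\sigma$ on $A_i$, to $\sigma^{-1}$ on $A_j$ if $j\ne i$, and to the identity elsewhere therefore lies in $G$. It maps $a$ to $b$.

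Thus $\cF_r$ is the space of all $G$-invariant functions on $\cX_r$. By Step 8, the Hoeffding components of the functions $\sum_iF((\ell_i(u_s))_s)$ with $F$ invariant fill exactly $H_2\cap\cA$ at order two and $H_r$ at each order $r\ge3$. By Step 7, the Gaussian statistics fill exactly $\cB$. The given system and the Gaussian--histogram system therefore have the same spaces $W_S$. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}
Lemma~\ref{l:copy} gives (i)$\Rightarrow$(ii). Under (ii), repeated use of \eqref{e:err} gives $\delta_C\le\delta_S$ for $C\subset S$, and Lemmas~\ref{l:formal} and~\ref{l:struct} give (iii).

Assume (iii). Every competitor $Q$ on $S$ has the same $\bar\nu$ and $\bar\Sigma$ as $P$. Let $Q_i$ be the law of $(\ell_i(u_s))_{s\in S}$ under $Q$. We use data processing, superadditivity of divergence from a product measure, and the maximum-entropy property of the Gaussian. Since the diagonal blocks of $\Sigma(Q)$ are identity matrices, these give
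\[
K(Q)\ge\sum_iKL(Q_i\|w^{\otimes S})-\tfrac12\log\det\Sigma(Q)\ge\sum_iKL(\bar P_i\|w^{\otimes S})-\tfrac12\log\det\bar\Sigma .
\]
The second inequality holds because both terms are convex and invariant under their respective groups. The matrix $\bar\Sigma$ is nonsingular because $P$ has a density.

Equality is attained by the density
\[
\frac{d\mathcal N(0,\bar\Sigma)}{d\mathcal N(0,\mathrm{Id})}\big((\gamma(u_s))_s\big)\prod_i\frac{d\bar P_i}{dw^{\otimes S}}\big((\ell_i(u_s))_s\big).
\]
By independence of the labels and scores, this is a copula density with $\nu=\bar\nu$ and $\Sigma=\bar\Sigma$, so it is a competitor. This identifies $D_S$. Group averaging commutes with taking marginals, so \eqref{e:formula} follows. Each term of \eqref{e:formula} is a mutual information under a fixed law, which gives (i). \qed

\subsection{Proof of Proposition~\ref{p:relax}}\label{a:relax}
In this proof $D$ and $\delta$ refer to A-MIND, and they are defined for arbitrary laws. Any $f\in W_S$ orthogonal to $U_S$ lies in $V_S$ by the hypothesis. Define a series $q'$ as in \eqref{e:q}, with $U_S$ replaced by $\sum_sV_{\{s\}}$ and $\Pi$ by the projection onto this space. Its coefficients are bounded. Let $p_t$ and $\varphi_t\in V_S$ be the order-$N$ truncations of $q'$ and $\log q'$. As in Appendix~\ref{a:formal}, the density $p_t$ has $\delta_S=O(t^{2N+2})$.

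Under $p_t$, adjoin a conditionally independent copy of $u_{S\setminus C}$ given $u_C$. Call the enlarged index set $\tilde S$ and the density $\tilde p$. This density tends to one uniformly as $t\to0$. Its one-dimensional marginals satisfy $\tilde p_s-1\perp V_{\{s\}}$, so $\tilde p_s-1\perp V_{\tilde S}$ by the hypothesis. For small $t$, $\tilde p-\sum_s(\tilde p_s-1)$ is therefore a copula density with the same expected statistics as $\tilde p$. Monotonicity for this copula gives
\[
2D_S-D_C\le D_{\tilde S}\le K(\tilde p)=2K(p_t)-K(\E_Cp_t),
\]
that is, $\delta_C\le2\delta_S$. The testing argument of Appendix~\ref{a:formal}, with $g\perp V_C$, now puts every coefficient of $\log\E_Cq'$ in $V_C$.

For $C=\{s\}$, a first nonzero coefficient of $\E_Cq'-1$ would both belong to $V_{\{s\}}$ and be orthogonal to it. So $\E_{\{s\}}q'=1$ for every $s$, and $q'=q$ by uniqueness in \eqref{e:q}. The system is formally closed, and Lemma~\ref{l:struct} applies. \qed

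\subsection{Proof of Proposition~\ref{p:four}}\label{a:four}
For a copula $Q$ on three variables, strong subadditivity reads $K(Q)\ge K(Q_{12})+K(Q_{23})$. Marginals of competitors are competitors, so $D_{123}\ge D_{12}+D_{23}$. This is monotonicity on three variables.

Suppose that $\hI_{m,\infty}$ is monotone on four variables. Take $C=\{1,2\}$ and $S=\{0,1,2\}$. Then \eqref{e:copy} with $N=2$, together with \eqref{e:err}, gives $\delta_C\le2\delta_S$. Apply Lemma~\ref{l:formal} to $f=(u_0-\frac12)\sigma$, where $\sigma=u_1+u_2-1$. As in \eqref{e:cum}, the coefficient of $t^n$ in $\log\E_Cq$ is, up to univariate terms, a polynomial in $\sigma$. Its coefficient of $\sigma^n$ is $1/n!$ times the $n$-th cumulant of the uniform law. For even $n$ this cumulant is $B_n/n\ne0$, where $B_n$ is the Bernoulli number. For even $n>m$ the polynomial is therefore not in $W_C$, a contradiction. \qed

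\subsection{Proof of Theorem~\ref{t:poly}}\label{a:poly}
We write $\hI=\hI_{m,k}$. The arguments apply to every $k$.

\textbf{Part (a): the copula.} Rescale all coordinates to $[-\sqrt3,\sqrt3]$, so that a uniform coordinate $v$ has $\E v^2=1$ and $\E v^4=9/5$. Fix $0<\eta\le\min(\frac14,\sqrt\varepsilon)$, and put $\beta=\eta/16$ and $\alpha=\sqrt{1-\beta^2}$. A small $\theta\in(0,\frac14]$ will be chosen below.

Let $z$ be uniform and let $s$ be an independent fair sign. Given $(s,z)$, draw $y$ and $x_1^\pm,\dots,x_d^\pm$ independently, with densities
\[
1+\eta zy\qquad\text{and}\qquad1+\theta(\alpha s\pm\beta z)x_i^\pm
\]
relative to the uniform law. Then $(y,x,z)$ has uniform marginals and a positive polynomial density. Bounding divergence by the $\chi^2$ divergence gives $I(y;x,z)=I(y;z)\le\eta^2$.

Given any competitor $Q$ for $(x,z)$, append $y$ with conditional density $1+\eta zy$. Since $\E^Qz=0$, $y$ is uniform. For $j\ge1$ the conditional mean of $y^j$ is affine in $z$, so all moments of degree at most $m$ are correct. The divergence increases by at most $\eta^2\E^Qz^2=\eta^2$. Hence $\hI(y;x,z)\le\eta^2\le\varepsilon$.

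\textbf{Part (a): an upper bound on $D_x$.} Replace the pair $\alpha s\pm\beta z$ by two fair signs with correlation $\alpha^2-\beta^2$. The resulting copula for $x$ has the same second moments. Under both copulas, all moments of odd total degree vanish. The new copula is thus a competitor for $m\le3$. By convexity of $K$,
\begin{equation}\label{e:up}
D_x\le2d\,\E\big[(1+\theta v)\log(1+\theta v)\big]=d\big(\theta^2+\tfrac3{10}\theta^4+O(\theta^6)\big).
\end{equation}

\textbf{Part (a): a scalar inequality.} Put $\Psi(b)=\log\E\exp\big(bv-\frac{\theta^2}2(v^2-1)\big)$ and $g(\mu)=\mu^2-\Psi(\mu)$. We claim that there are absolute constants $c_0,C_0>0$ such that, for all small $\theta$ and all $|\mu|\le\sqrt3$,
\begin{equation}\label{e:g}
g(\mu)\ge\tfrac12\mu^2+\tfrac3{10}\theta^2\mu^2-\tfrac3{20}\theta^4+c_0(\mu^2-\theta^2)^2-C_0\theta^6 .
\end{equation}
The cumulant expansion is $\Psi(\mu)=\frac12\mu^2-\frac1{20}\mu^4-\frac15\theta^2\mu^2+\frac1{10}\theta^4+O(\mu^6+\theta^6)$. Therefore
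\[
g(\mu)=\tfrac12\mu^2+\tfrac3{10}\theta^2\mu^2-\tfrac3{20}\theta^4+\tfrac1{20}(\mu^2-\theta^2)^2+O(\mu^6+\theta^6).
\]
Since $\mu^6\le4|\mu^2-\theta^2|^3+4\theta^6$, this proves \eqref{e:g} for any $c_0\le1/40$ when $|\mu|$ and $\theta$ are at most a small constant $\mu_0$.

At $\theta=0$ we have $e^{\Psi(\mu)}=\sinh(\sqrt3\mu)/(\sqrt3\mu)<e^{\mu^2/2}$ for $\mu\ne0$, by comparing power series. So for small $\theta$, $g(\mu)-\mu^2/2$ is bounded below by a positive constant on $\mu_0\le|\mu|\le\sqrt3$. Decreasing $c_0$ proves \eqref{e:g} on this range too.

\textbf{Part (a): a lower bound on $D_{x,y}$.} Let $Q$ be any competitor for $(x,y)$. Put $\mu_\pm=d^{-1}\sum_ix_i^\pm$ and
\[
\varphi_\pm=d\,g(\mu_\pm)-\frac{\theta^2}2\sum_i\big((x_i^\pm)^2-1\big).
\]
The map $b\mapsto b\mu-\Psi(b)$ is $2\sqrt3$-Lipschitz. Summing over a grid of $O(d)$ points $b\in[-\sqrt3,\sqrt3]$ with mesh at most $1/d$, we get
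\[
e^{\varphi_\pm}\le e^{2\sqrt3}\sum_b\prod_i\exp\Big(bx_i^\pm-\tfrac{\theta^2}2\big((x_i^\pm)^2-1\big)-\Psi(b)\Big).
\]
Each product has mean one under the uniform law, so $\E e^{\varphi_++\varphi_-}=O(d^2)$. The constraints give $\E^Q(x_i^\pm)^2=1$ and $\E^Q\mu_\pm^2=\theta^2+(1-\theta^2)/d\ge\theta^2$. By \eqref{e:gibbs} and \eqref{e:g},
\begin{equation}\label{e:low}
K(Q)\ge d\Big(\theta^2+\tfrac3{10}\theta^4-2C_0\theta^6+c_0\sum_\pm\E^Q(\mu_\pm^2-\theta^2)^2\Big)-O(\log d).
\end{equation}

It remains to show that $y$ keeps $\mu_\pm$ away from $\{-\theta,\theta\}$. In this paragraph norms are taken in $L^2(Q)$. Put $n_\pm=\mu_\pm/\theta$, let $s_\pm\in\{-1,1\}$ be the sign of $n_\pm$, and put $\Delta=\sum_\pm\|n_\pm-s_\pm\|$. The constraints of degree two give
\[
\E^Q[y(n_+-n_-)]=2\beta\eta=32\beta^2,\qquad\|n_+-n_-\|^2=4\beta^2+\frac{2(1-\theta^2)}{\theta^2d}\le9\beta^2
\]
for large $d$. Now $|y|\le\sqrt3$, $\|y\|=1$ and $|s_+-s_-|=\frac12(s_+-s_-)^2$. Hence
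\[
32\beta^2\le\tfrac{\sqrt3}2\|s_+-s_-\|^2+\Delta\le(3\beta+\Delta)^2+\Delta .
\]
If $\Delta\le\beta^2$, the right side is at most $17\beta^2$. So $\Delta>\beta^2$. Since $(n^2-1)^2\ge(|n|-1)^2$, the sum in \eqref{e:low} is at least $\theta^4\Delta^2/2\ge\theta^4\beta^4/2$. Subtracting \eqref{e:up} gives
\[
\hI(y;x)\ge d\big(\tfrac12c_0\beta^4\theta^4-O(\theta^6)\big)-O(\log d),
\]
with absolute implied constants. Choose $\theta$ small in terms of $\beta$, and then $d$ large. This proves (a).

\textbf{Part (b): the copula.} We return to coordinates in $(0,1)$. For an integer $r$, let $c_r(u,v)=r\mathbf 1\{\lceil ru\rceil=\lceil rv\rceil\}$. Take $r$ large, put $\eta=(\log r)^{-2}$, and let $P$ have the copula density
\[
(1-\eta)\,c_r(x_1,x_2)+\eta\,c_r(x_1,y)\prod_{j=1}^Nc_r(x_1,z_j).
\]
The mixture label is independent of $y$. Conditioning on it gives $I(y;x,z_1,\dots,z_N)\le\eta\log r$. By convexity, $K(P)\le(1+N\eta)\log r$. The constants below depend only on $m$.

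\textbf{Part (b): the estimate from $x$ alone.} The quartic $\psi=(x_1-x_2)^2(x_1-y)^2$ is at most $r^{-2}$ on the support of $P$. Every competitor thus has $\E^Q\psi\le r^{-2}$. Moreover,
\[
\E e^{-r^2\psi}\le\int_{-1}^1\min\Big(2,\frac{\sqrt\pi}{r|a|}\Big)da=O\Big(\frac{\log r}r\Big).
\]
By \eqref{e:gibbs}, $D_{x,y}\ge\log r-\log\log r-O(1)$.

The density of $x$ is $(1-\eta)c_r+\eta$. For $n\le r$, let $\rho$ be the orthogonal projection of $c_r-c_n$ onto the polynomials of degree at most $m$. It has zero marginals, as its expansion in products of Legendre polynomials shows. Under both $c_r$ and $c_n$, $x_1$ is uniform and $|x_1-x_2|\le1/n$. Their moments therefore differ by $O(1/n)$, and $\|\rho\|_\infty\le C_m/n$.

Take $n=\lceil C_m/\eta\rceil$, which is at most $r$ for large $r$. Then $(1-\eta)(c_n+\rho)+\eta$ is non-negative, is a competitor for $x$, and is bounded by $n+2$. So $D_x\le2\log\log r+O(1)$, and
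\[
\hI(y;x)\ge\log r-3\log\log r-O(1).
\]

\textbf{Part (b): adding variables.} The variables $y,z_1,\dots,z_N$ are exchangeable given $x$, so the following sum telescopes:
\[
\sum_{j=1}^N\hI(y;x,z_1,\dots,z_j)=D_{x,y,z_1,\dots,z_N}-D_{x,y}\le N\eta\log r+\log\log r+O(1).
\]
Take $N=\lceil\log r\rceil$, and let $z=(z_1,\dots,z_j)$ correspond to the smallest term. As $r\to\infty$, both $I(y;x,z)$ and $\hI(y;x,z)$ eventually fall below $\varepsilon$, while $\hI(y;x)\to\infty$. \qed

\subsection{Proofs of Corollaries~\ref{c:smooth} and~\ref{c:vector}}\label{a:cor}
\textbf{Corollary~\ref{c:smooth}.} In the notation of Appendix~\ref{a:struct}, $\pi$ differs from some $v\in V_{\{1,2\}}$ by univariate functions. For almost all $(u',u'')$, the function $\xi(u')-\xi(u'')\in\cE$ thus equals $v(u',\cdot)-v(u'',\cdot)$ up to a constant. These differences span $\cE$, since $\xi$ has identity covariance. So the elements of $\cE$ have versions that inherit boundedness, continuity or continuous differentiability from $v$.

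Continuity forces $J=0$, because a continuous function on an interval that takes finitely many values almost everywhere is constant. Boundedness forces $\dim\gamma=0$. If both hold, then $\hI=0$.

If $\gamma$ is continuously differentiable, then $\dim\gamma\le1$, because a $C^1$ curve has Lebesgue measure zero in higher dimension. For nonzero $\hI$, the map $\phi=\Phi\circ\gamma$ is then a measure-preserving $C^1$ map of $(0,1)$. It cannot shorten an interval, so $|\phi'|\ge1$ everywhere. Hence $\phi(u)=u$ or $\phi(u)=1-u$, and $\gamma=\pm\Phi^{-1}$. The formula follows from \eqref{e:formula}. \qed

\textbf{Corollary~\ref{c:vector}.} A plain histogram gives a lower bound by data processing. Conversely, by Theorem~\ref{t:main} we may assume that the system is Gaussian--histogram. Given a fair sign $s$, let $X$ and $Y$ each consist of $N$ coordinates, all conditionally independent with density $1+sb$, where $\E b=0$ and $|b|\le\frac12$. This is a copula with $I(Y;X)\le\log2$.

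Suppose that $\dim\gamma\ge1$. Choose $b$ with $\mu=\E[b\gamma]\ne0$. Every off-diagonal block of $\bar\Sigma$ is the $\Gamma$-average of $\mu\mu^T$, which has an eigenvalue $\lambda\in(0,1)$. By \eqref{e:formula},
\[
\hI(Y;X)\ge\frac12\log\frac{(1+(N-1)\lambda)^2}{(1-\lambda)(1+(2N-1)\lambda)}\longrightarrow\infty .
\]

Suppose that $J\ge2$. Choose $b=\sum_ie_i(\ell_i)$, with each $e_i$ small, nonzero and centered. Each $\bar P_i$ is a finite mixture of i.i.d.\ laws with densities $1+e$ relative to $w$, where $e\ne0$. The mixing law is symmetric under $e\mapsto-e$, so it has entropy at least $\log2$. By the law of large numbers, $I_{\bar P_i}(Y;X)$ tends to that entropy. Thus $\liminf_N\hI(Y;X)\ge2\log2$.

It remains to consider $J=1$ and $\dim\gamma=0$. If $G$ is nontrivial, choose a small centered function $e$ of $\ell_1$ that is not $G$-invariant. Let $X$ and $Y$ be independent triples, each with density $1+e\otimes e\otimes e$, and let $Q$ be the law of the labels of one triple. Then $\bar P_1=|G|^{-1}\sum_{g\in G}gQ\otimes gQ$. The laws $gQ$ are not all equal, so some event has a probability that varies with $g$, and its indicators in the two triples have positive covariance under $\bar P_1$. Hence $\hI(Y;X)>0=I(Y;X)$. So $G$ is trivial. \qed

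\end{document}
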